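# The Price of Continuity for Homogeneous Robots in Distinct States

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich and Balch showed that identical agents in distinct states lose nothing by running a common policy. This paper asks what remains of that guarantee for $n$ robots in $\mathbb R^d$, $d\ge2$, when the policy must be continuous in their positions and the robots randomize independently. We consider processes with $k$ actions per robot in which a fixed assignment of roles is optimal and one robot's action changes the $Q$ function by at most one. Let $d$ be fixed, $2\le k=o(n)$ and $D=\min(d,k)$. In the worst such process and its worst state, the best continuous common policy loses $(1+o(1))\sqrt{(1-1/D)kn/(2\pi)}$ per step if $D$ divides $k$ or $k\to\infty$. Otherwise the formula is asymptotically correct to within two percent. The upper bound is attained by an explicit policy. If $n$ robots must fill $n$ different roles, every continuous common policy has a state in which it succeeds with exponentially small probability.

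## 1. Introduction and Background

In this paper, we measure how much distinct positions help a team of identical robots that share a continuous policy. We give a lower bound on the loss of every such policy and construct a policy that asymptotically meets it.

Zinkevich and Balch (2001) proved that a finite, functionally homogeneous multiagent Markov decision process (MMDP) has a homogeneous optimal policy if its agents are in distinct states. Their Wacko Foods example, in which two identical stores should sell different fruits, shows that distinctness is needed. They observe that physical robots always satisfy this hypothesis. They also recommend building symmetry into function approximators such as neural networks.

These two suggestions conflict, because such approximators are usually continuous. We show that continuity brings Wacko Foods back. With many stores per fruit and $k$ a multiple of $d$, stores at distinct points of $\mathbb R^d$ that choose among $k$ fruits can guarantee asymptotically the same loss per fruit as indistinguishable stores that choose among $d$ fruits, and no less.

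Earlier losses from policy sharing were shown for agents that have the same state or observation (Arabneydi & Mahajan, 2014; Kuba et al., 2022; Patil, Malegaonkar, & Christensen, 2026). Chen, Li, and Zhang (2022) give conditions under which sharing costs nothing in Markov games. Our robots are always distinguishable, and in the bad states they can be arbitrarily far apart.

The closest work concerns sorting point sets. No continuous rule orders points in $\mathbb R^d$ for $d\ge2$, but there are continuous distributions over a few orders (Dym, Lawrence, & Siegel, 2024; Baris, 2026). Sampling one order for the whole team requires shared randomness, so these results do not give the value of independent play. We borrow Baris's family of orders and combine it with an eating procedure in the spirit of Bogomolnaia and Moulin (2001). Our lower bounds use a known theorem on configuration spaces (Vassiliev, 1988; Karasev, Hubard, & Aronov, 2014; Blagojević & Ziegler, 2014). To our knowledge, the resulting bounds on policies are new.

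## 2. Multiagent Markov Decision Processes

We first adapt the definitions of Zinkevich and Balch to real positions and randomized policies. Throughout, $n,k,d\ge2$.

**Definition 1** *A **robot MMDP** has as its states the tuples $s=(s_1,\dots,s_n)$ of distinct points of $\mathbb R^d$. Its joint actions are the elements of $\{1,\dots,k\}^n$. It has a transition kernel, a bounded measurable reward, and a discount $\gamma\in[0,1)$. It is **functionally homogeneous** if the kernel and reward are unchanged when one permutation $P$ of the robots is applied to all their arguments.*

The Bellman operator is a contraction and preserves permutation invariance. Hence in a functionally homogeneous MMDP, $V^*(Ps)=V^*(s)$ and $Q(Ps,Pa)=Q(s,a)$.

**Definition 2** *A **policy** $\sigma$ assigns to each state an $n\times k$ matrix whose rows are probability vectors. Robot $i$ draws its action from row $i$, independently of the other robots. The policy is **homogeneous** if $\sigma(Ps)=P\sigma(s)$ for all $P$ and $s$, and **continuous** if the matrix is a continuous function of $s$.*

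Each row may depend on the positions of all the robots.

**Definition 3** *The **loss** of $\sigma$ in state $s$ is $\ell_\sigma(s)=V^*(s)-\mathbb E_{a\sim\sigma(s)}Q(s,a)$.*

The difference $V^*-V_\sigma$ is the expected discounted sum of losses. It is therefore at most $\sup_s\ell_\sigma(s)/(1-\gamma)$, and it equals $\ell_\sigma(s)/(1-\gamma)$ if the robots never move.

## 3. Continuity in MMDPs

We start with two stores in the plane, each of which sells apples or oranges. Turn the pair half a circle about its midpoint, so that the stores exchange places. Under a homogeneous policy, the difference between their probabilities of selling apples is negated. If the policy is continuous, the difference is zero somewhere on the way, and there the stores sell the same fruit with probability at least one half. Two different constant programs would never fail.

To measure this effect, we look at tasks that are easy for a heterogeneous team.

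**Definition 4** *A **role MMDP** is a functionally homogeneous robot MMDP with two properties:*

1. *Some fixed joint action $a^*$ is optimal in every state.*
2. *Changing the action of one robot changes $Q$ by at most one.*

*The **quota** $r_j$ is the number of times action $j$ occurs in $a^*$. The **price of continuity** is*

$$\Lambda(n,k,d)=\sup_{\text{role MMDPs}}\ \inf_\sigma\ \sup_s\ \ell_\sigma(s),$$

*where $\sigma$ ranges over continuous homogeneous policies.*

The state space is connected, so the first property says exactly that some deterministic optimal policy is continuous. The second fixes the unit of reward.

By symmetry, every permutation of $a^*$ is optimal in every state. Sorting the robots lexicographically therefore gives a homogeneous optimal policy, as the theorem of Zinkevich and Balch leads one to expect. Thus continuity and homogeneity each cost nothing alone.

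**Definition 5** *Let $N_j$ be the number of robots that take action $j$. Given quotas summing to $n$, **Wacko Foods** is the role MMDP in which the robots never move and the reward is $\sum_j\min(N_j,r_j)$.*

Here $r_j$ is the demand for fruit $j$. The original example has $n=k=2$ and $r_1=r_2=1$. Since $\sum_jN_j=\sum_jr_j$, the loss in Wacko Foods is

$$\sum_j\mathbb E(r_j-N_j)^+=\frac12\sum_j\mathbb E|N_j-r_j|.\tag{1}$$

In any role MMDP the loss is at most (1), because changing $\sum_j(r_j-N_j)^+$ actions produces a permutation of $a^*$.

**Theorem 1** *Let $D=\min(d,k)$ and*

$$\Lambda_0=\sqrt{\Big(1-\frac1D\Big)\frac{kn}{2\pi}}.$$

a. *For all $n,k,d\ge2$, $\Lambda(n,k,d)\le\Lambda_0+k$.*

b. *If $d$ is fixed, $n\to\infty$ and $k=o(n)$, then $\Lambda(n,k,d)\ge(0.98-o(1))\Lambda_0$.*

c. *If in addition $D$ divides $k$, or $k\to\infty$, then $\Lambda(n,k,d)=(1+o(1))\Lambda_0$.*

For comparison, take equal quotas and $k=o(n)$. Stores that ignore their positions and choose uniformly lose $(1+o(1))\sqrt{(1-1/k)kn/(2\pi)}$. With many fruits, distinct positions therefore multiply the loss by $\sqrt{1-1/d}$, which is about $0.71$ in the plane and $0.82$ in space.

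The next two sections supply the policy and the obstruction. The Appendix combines them to prove Theorem 1.

## 4. Sharing Out Roles

How can a team divide roles continuously while using little randomness? Averaging over many sorting orders may spread every robot over many roles. We instead pass through the orders one after another and hand out probability to one robot at a time. Each change of order then creates at most one more nonzero probability.

The orders are those of Baris (2026, Appendix A), with a simpler range of scales. Let $\delta(s)$ be the least distance between two robots in the maximum norm. For a *time* $t\in(0,n)$, put $\varepsilon=t\delta(s)/n^2$. This time is only a parameter inside the computation of $\sigma(s)$.

Let $\Pi_0$ be the partition of the robots with one block. For $c=1,\dots,d-1$, obtain $\Pi_c$ by sorting each block of $\Pi_{c-1}$ on coordinate $c$ and cutting it at every gap larger than $\varepsilon$. Two robots in one block of $\Pi_{d-1}$ differ by at most $(n-1)\varepsilon<\delta(s)$ in each of the first $d-1$ coordinates, so they differ in coordinate $d$.

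Compare two robots by coordinate $c$, where $\Pi_c$ is the first partition that separates them. If none does, use coordinate $d$. This defines a total order $\prec_t$.

**Lemma 1** *Fix a state $s$.*

a. *As $t$ increases, $\prec_t$ changes at most $(d-1)(n-1)$ times.*

b. *If $d=2$, each pair of robots changes its relative order at most once.*

c. *As $s'\to s$, the measure of the set of times at which $s$ and $s'$ give different orders tends to zero.*

Proof: Two robots share a block of $\Pi_c$ exactly when they are joined, inside a block of $\Pi_{c-1}$, by a chain whose steps in coordinate $c$ are at most $\varepsilon$. By induction on $c$, blocks can only merge as $\varepsilon$ grows. So each of the $d-1$ partitions changes at most $n-1$ times, which proves (a). In the plane, a pair is compared by the first coordinate until its blocks merge and by the second afterwards, which proves (b).

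For all but finitely many $t$, no difference $|s_{ic}-s_{jc}|$ equals $\varepsilon$. For such $t$ the partitions are constant near $s$, and the comparisons that determine the order are strict. Thus the order is constant near $s$, and (c) follows by bounded convergence. ∎

Now let $t$ run from $0$ to $n$. At each time, *serve* the first robot in $\prec_t$ that has received less than one unit of service. At time $n$ every robot has received exactly one unit. Cut $[0,n]$ into consecutive *slots* of lengths $r_1,\dots,r_k$.

**Definition 6** *The **serving policy** sets $\sigma(s)_{ij}$ equal to the service that robot $i$ receives during slot $j$. A policy is **unbiased** if column $j$ sums to $r_j$ for every $j$ and every state.*

**Theorem 2** *The serving policy is homogeneous, unbiased and continuous. In every state it has at most $d(n-1)+k$ nonzero entries.*

Proof: The construction never uses the labels of the robots, and slot $j$ has length $r_j$. This gives the first two properties.

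The robot being served and the current slot can change only when the order changes, a robot finishes, or a slot ends. Before time $n$ there are at most $(d-1)(n-1)+(n-1)+(k-1)$ such events. They cut $[0,n]$ into at most $d(n-1)+k$ intervals, and each interval contributes to one entry.

For continuity, let $x_i(t)$ and $x_i'(t)$ be the service received up to time $t$ in states $s$ and $s'$. Put $\Delta(t)=\sum_i|x_i(t)-x_i'(t)|$. This function is piecewise linear with slope at most two.

Consider a time at which the two orders agree. If both runs serve the same robot, the slope is zero. Otherwise, by symmetry, suppose the first run serves $a$ and the second serves $b$, with $a\prec_t b$. Then $a$ has finished in the second run, so the term for $a$ decreases at rate one. The term for $b$ increases at rate at most one. Hence the slope is at most zero.

It follows that $\Delta$ never exceeds twice the measure of the set of times at which the orders differ. Each entry of $\sigma(s)$ is a difference of two values of some $x_i$, so Lemma 1.c gives continuity. ∎

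## 5. Implications for Multiagent Learning

### 5.1 Unavoidable Ties

The half turn of Section 3 made two robots agree on one number. The following theorem makes many robots agree on $d-1$ numbers.

**Theorem 3** *(Blagojević & Ziegler, 2014, Theorem 1.2) Let $q$ be a prime power. Let $(f_1,\dots,f_q)$ be a continuous map from the $q$-tuples of distinct points of $\mathbb R^d$ to $(\mathbb R^{d-1})^q$ that commutes with permutations. Then $f_1=\dots=f_q$ at some tuple.*

**Lemma 2** *Let $\sigma$ be continuous and homogeneous, let $q\le n$ be a prime power, and let $\varphi:\mathbb R^k\to\mathbb R^{d-1}$ be linear. In some state, $\varphi$ takes the same value on the first $q$ rows of $\sigma$. The least distance between robots in this state can be any prescribed positive number.*

Proof: Given distinct $s_1,\dots,s_q$, place robot $q+l$ at $(l+\max_{i\le q}\|s_i\|,0,\dots,0)$. Scale the whole state to have the prescribed least distance. Both steps are continuous and commute with permutations of the first $q$ robots. Apply Theorem 3 to the values of $\varphi$ on their rows. ∎

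**Lemma 3** *Let $\sigma$ and $q$ be as in Lemma 2. Divide the actions into at most $d$ nonempty groups $G_g$, and let $f$ be a real function of the joint action. There are a state $s$ and a probability vector $(m_g)$ such that $\mathbb E_{\sigma(s)}f$ is at most the expectation of $f$ under some independent play of the following form:*

1. *Each of the first $q$ robots has one **candidate** in each group, and takes its candidate in $G_g$ with probability $m_g$.*
2. *The other $n-q$ robots act deterministically.*

Proof: Let $\varphi$ record the total probability of every group but the last. In the state given by Lemma 2, each of the first $q$ rows gives $G_g$ the same mass $m_g$. The rows with these masses form a polytope whose vertices put the mass of each group on one action.

The expectation of $f$ is affine in each row. We can therefore move the first $q$ rows to vertices of this polytope, and the remaining rows to vertices of the simplex, one at a time and without decreasing it. ∎

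In asymptotic statements we take $q$ to be the largest prime not exceeding $n$. By the prime number theorem, $n-q=o(n)$.

### 5.2 Sparsest Unbiased Policies

Could a better design keep fewer actions open than the serving policy does? When $n$ is a prime power, it cannot save even one.

**Theorem 4** *Let $n$ be a prime power, let $k\ge d$, and let all quotas be positive. Every continuous, homogeneous, unbiased policy has at least $d(n-1)+k$ nonzero entries in some state.*

Proof: Choose positive weights $w_d,\dots,w_k$ that sum to one and whose proper nonempty subsets all have irrational sums. Weights proportional to $e^j$ will do. For $c<d$, put

$$\varphi_c(p)=p_c-r_c\sum_{j\ge d}\frac{w_j}{r_j}\,p_j.$$

Since the policy is unbiased, $\varphi_c$ sums to zero over the rows. So Lemma 2 with $q=n$ gives a state in which every $\varphi_c$ vanishes on every row. Each row then has positive mass on the actions $j\ge d$, since otherwise the whole row would be zero. Hence the first $d-1$ entries of every row are positive.

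Form the bipartite graph of nonzero entries between the robots and the actions $d,\dots,k$. It has no isolated vertex. If a component has robots $I$ and actions $J$, then adding the rows in $I$ gives

$$|I|=\sum_{j\in J}r_j+\Big(\sum_{c<d}r_c\Big)\sum_{j\in J}w_j.$$

Thus $\sum_{j\in J}w_j$ is rational, and $J=\{d,\dots,k\}$. The graph is connected, so it has at least $n+k-d$ edges. Adding the $(d-1)n$ entries found above proves the bound. ∎

### 5.3 The Counterexample with Small Quotas

Theorem 1.c concerns tasks with many robots per role. When each role needs only a few robots, the loss becomes a constant fraction of the reward. Suppose all quotas equal $r\ge1$, so that $n=kr$. For integers $x\ge r$, define

$$h(x)=\mathbb E\big(r-\mathrm{Bin}(x,r/x)\big)^+.$$

This is the unmet demand for a fruit that has $x$ equally likely sellers.

**Lemma 4** *The function $h$ extends to an increasing concave function on $[r,\infty)$.*

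The calculation is left to the Appendix.

**Theorem 5** *Consider Wacko Foods with $k\ge d$ and all quotas equal to $r$.*

a. *The serving policy loses at most $k\,h(dr+1)$ in every state.*

b. *If $n$ is a prime power and $d$ divides $k$, every continuous homogeneous policy loses at least $k\,h(dr)$ in some state.*

c. *If $d$ and $r$ are fixed and $k\to\infty$, every such policy loses at least $k\,(h(dr)-o(1))$ in some state.*

Proof: For (a), let column $j$ have $n_j$ nonzero entries. Then $n_j\ge r$, and by Theorem 2 the average of the $n_j$ is at most $dr+1$. Among sums of a given number of independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function (Hoeffding, 1956). So (1) is at most $\sum_jh(n_j)$, and Lemma 4 gives (a).

For the lower bounds, put $F(x,m)=\mathbb E\min(\mathrm{Bin}(x,m),r)$. We have

$$F(x+1,m)-F(x,m)=m\Pr[\mathrm{Bin}(x,m)<r],\qquad \frac{\partial F}{\partial m}=x\Pr[\mathrm{Bin}(x-1,m)<r].$$

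Hence $F$ is nondecreasing and concave in $x$, and concave in $m$.

Apply Lemma 3 to the reward, with $d$ groups of size at most $L=\lceil k/d\rceil$. Now let $n_j$ count the robots that have candidate $j$. Within each group the $n_j$ sum to $q$, and $q/L\le dr$. The deterministic robots add at most $n-q$ to the reward. Padding each group with zeros to length $L$, we find that the expected reward is at most

$$n-q+\sum_g\sum_{j\in G_g}F(n_j,m_g)\ \le\ n-q+L\sum_gF(dr,m_g)\ \le\ n-q+dL\,F(dr,1/d).$$

Since $F(dr,1/d)=r-h(dr)$, the loss is at least

$$k\,h(dr)-(n-q)-(dL-k)r.$$

The last two terms vanish in case (b), where we take $q=n$. They are $o(k)$ in case (c). ∎

For $r=1$ we have $h(x)=(1-1/x)^x$. In its worst state, the best continuous common policy for a large planar team thus leaves between $1/4$ and $8/27$ of the roles empty on average. A team that ignores its positions leaves $1/e$ of them empty.

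### 5.4 All or Nothing

Finally, let $k=n$, and suppose the team succeeds only if all its actions are different. The probability of success is the permanent of $\sigma(s)$. A constant heterogeneous policy always succeeds, and so does lexicographic sorting.

**Theorem 6** *Let $k=n$ and let all quotas be one.*

a. *For fixed $d$ and $n\to\infty$, every continuous homogeneous policy has a state in which it succeeds with probability at most $\big((d!)^{1/d}/d+o(1)\big)^n$.*

b. *The serving policy succeeds in every state with probability at least $\big(d/(d+1)\big)^{dn}$.*

c. *If $d=2$, it succeeds in every state with probability at least $2^{1-n}$.*

As $d$ grows, the exponential bases in (a) and (b) both tend to $1/e$, the base for uniformly random choices.

Proof of (a): Apply Lemma 3 to the indicator of success, with $d$ groups of size at most $\lceil n/d\rceil$. We may assume that the deterministic robots take different actions. Suppose they leave $q_g$ actions of $G_g$ unused, so that $\sum_gq_g=q$. Each successful outcome has probability

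$$\prod_gm_g^{q_g}\le\prod_g(q_g/q)^{q_g}\le(\lceil n/d\rceil/q)^q.$$

The successful outcomes are the perfect matchings of a bipartite graph in which each of $q$ robots has degree at most $d$. By Brègman's (1973) theorem there are at most $(d!)^{q/d}$ of them. Multiply the two bounds and use $q=n-o(n)$. ∎

Proof of (b): A doubly stochastic matrix $(p_{ij})$ has permanent at least $\prod_{ij}(1-p_{ij})^{1-p_{ij}}$. This is Gurvits's consequence of an inequality of Schrijver (see Gurvits & Samorodnitsky, 2014). By Theorem 2, we can pad the nonzero entries of $\sigma(s)$ with zeros to a list of $(d+1)n$ numbers with mean $1/(d+1)$. The bound follows because $(1-x)\ln(1-x)$ is convex. ∎

Proof of (c): The planar schedule never serves two robots in the pattern $a\dots b\dots a\dots b$. Both would be unfinished at the first three of these times, so their relative order would change twice, contrary to Lemma 1.b.

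In any schedule without this pattern, some robot receives its whole unit in one interval. To see this, list the robots served in the successive maximal intervals of service. If no robot repeats, we are done. Otherwise take two occurrences of one robot that are as close together as possible. A robot between them occurs there only once, by minimality. It cannot occur elsewhere without creating the pattern.

We now use the capacity method of Gurvits (2008). Consider a schedule without the pattern, for $m$ robots and $m$ unit slots. Let $L_j(z)$ be a linear form with nonnegative coefficients that involves only robots served in slot $j$. We claim that if $\prod_jL_j(z)\ge C\prod_iz_i$ for all positive $z$, then the coefficient of $z_1\cdots z_m$ in $\prod_jL_j$ is at least $2^{1-m}C$.

The case $m=1$ is immediate. For $m>1$, choose a robot $a$ that is served in one interval. This interval lies within two adjacent slots $j$ and $j+1$. Write $L_j=\alpha z_a+X$ and $L_{j+1}=\alpha'z_a+Y$, where $X$ and $Y$ do not involve $z_a$. The coefficient of $z_a$ in $L_jL_{j+1}$ is the form $L'=\alpha Y+\alpha'X$, and

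$$\inf_{z_a>0}\frac{L_jL_{j+1}}{z_a}=L'+2\sqrt{\alpha\alpha'XY}\le2L'.$$

Delete the interval of $a$ and close the gap. The remainders of the two slots form one unit slot, to which we assign $L'$. The hypotheses now hold for $m-1$ robots with constant $C/2$, and the claim follows by induction.

Take $L_j=\sum_i\sigma(s)_{ij}z_i$. Since $\sigma(s)$ is doubly stochastic, the weighted arithmetic–geometric mean inequality gives $C=1$. The coefficient of $z_1\cdots z_n$ is the permanent. ∎

## 6. Conclusions and Future Work

The theorem that agents in distinct states can share an optimal policy cannot be strengthened to give a continuous one. For role MMDPs with many robots per action, we have found the worst-case loss, with its leading constant under the conditions of Theorem 1.c. The lower bounds hold for every continuous shared policy with independent action draws, however large the network that represents it.

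These bounds concern the worst state, as does the usual definition of an optimal policy. The loss of a continuous policy in Wacko Foods is continuous, so nearly the same loss occurs on an open set of states and on every sufficiently fine grid. We make no claim about the average over random positions. Independence also matters, since robots that share a random direction can sort themselves along it and lose nothing.

Three gaps remain. For fixed $k>d$ not divisible by $d$, the constants in Theorem 1 differ by up to two percent. For fixed quotas, the limiting loss per role is located only between $h(dr)$ and $h(dr+1)$. For the all-or-nothing task the exponential base is not determined, and in the plane it lies between $1/2$ and $1/\sqrt2$. We conjecture that $2^{1-n}$ is the exact planar value when $n$ is a prime power.

## Appendix

The proof of Theorem 1 turns variances into losses through the following form of the central limit theorem. Here $Z$ is a standard normal variable.

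**Theorem 7** *(Goldstein, 2010) Let $X_1,\dots,X_n$ be independent, with mean zero, finite third moments and total variance $v>0$. For every 1-Lipschitz function $f$,*

$$\Big|\mathbb Ef\Big(\sum_iX_i\Big)-\mathbb Ef(\sqrt v\,Z)\Big|\le\frac1v\sum_i\mathbb E|X_i|^3.$$

For centered Bernoulli variables the right side is at most one. Also, $\mathbb E|\sqrt vZ-y|$ is least at $y=0$. So if $N$ is a sum of independent Bernoulli variables with variance $v$, then for every real $y$,

$$\mathbb E|N-\mathbb EN|\le\sqrt{2v/\pi}+1,\qquad \mathbb E|N-y|\ge\sqrt{2v/\pi}-1.\tag{2}$$

Both inequalities also hold when $v=0$.

Proof of Theorem 1.a: Use the serving policy for the quotas of the given MMDP. By Theorem 2 and the trivial bound $nk$, it has at most $Dn+k$ nonzero entries. These entries sum to $n$. Writing $v_j$ for the variance of $N_j$, the Cauchy–Schwarz inequality gives

$$\sum_jv_j=n-\sum_{i,j}\sigma(s)_{ij}^2\le n-\frac{n^2}{Dn+k}\le\Big(1-\frac1D\Big)n+k.$$

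The policy is unbiased, so by (1) and (2) its loss is at most

$$\sum_j\sqrt{\frac{v_j}{2\pi}}+\frac k2\ \le\ \sqrt{\frac{k\sum_jv_j}{2\pi}}+\frac k2\ \le\ \Lambda_0+\frac k{\sqrt{2\pi}}+\frac k2\ \le\ \Lambda_0+k.\qquad∎$$

Proof of Theorem 1.b and 1.c: Divide the actions into $D$ groups whose sizes $k_g$ differ by at most one. Put

$$\beta=\frac{\sum_g\sqrt{k_g}}{\sqrt{Dk}}.$$

We first show that $\Lambda\ge(\beta-o(1))\Lambda_0$.

For $j\in G_g$, let $\rho_j=n/(Dk_g)$. These numbers sum to $n/D$ in each group. They satisfy $\rho_j\ge n/(2k)$ and $\sum_j\sqrt{\rho_j}=\beta\sqrt{kn}$. Choose nonnegative integer quotas summing to $n$ with $|r_j-\rho_j|\le1$, and consider Wacko Foods with these quotas.

Let $\sigma$ be continuous and homogeneous. By Lemma 3 and (1), its loss in some state is at least

$$\lambda=\frac12\sum_j\mathbb E|b_j+B_j-r_j|.$$

Here $b_j$ counts the deterministic robots that take action $j$, so $\sum_jb_j=n-q$. For $j\in G_g$, the variable $B_j$ has distribution $\mathrm{Bin}(n_j,m_g)$, and the $n_j$ sum to $q$ in each group.

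If $\lambda>\sqrt{kn}$ there is nothing to prove, so assume otherwise. Put $\mu_j=n_jm_g$. Jensen's inequality and the triangle inequality give

$$\sum_j|\mu_j-\rho_j|\le2\lambda+(n-q)+k=o(n).\tag{3}$$

This bound is uniform in $\sigma$. Summing over one group shows that $qm_g=n/D+o(n)$, so $m_g=1/D+o(1)$.

Next, $\sqrt{\mu_j}\ge\sqrt{\rho_j}-|\mu_j-\rho_j|/\sqrt{\rho_j}$. By (3),

$$\sum_j\sqrt{\mu_j}\ \ge\ \beta\sqrt{kn}-o(n)\sqrt{2k/n}\ =\ (\beta-o(1))\sqrt{kn}.$$

The variance of $B_j$ is $\mu_j(1-m_g)$. Therefore (2) gives

$$\lambda\ \ge\ \sqrt{\frac{1-1/D-o(1)}{2\pi}}\ \sum_j\sqrt{\mu_j}-\frac k2\ \ge\ (\beta-o(1))\Lambda_0.$$

It remains to estimate $\beta$. If $D$ divides $k$, then $\beta=1$. In general, put $\alpha=\sqrt{\lfloor k/D\rfloor}$ and $\alpha'=\sqrt{\lfloor k/D\rfloor+1}$. Averaging $(\sqrt{k_g}-\alpha)(\alpha'-\sqrt{k_g})\ge0$ over the groups gives

$$(\alpha+\alpha')\beta\sqrt{k/D}\ \ge\ k/D+\alpha\alpha'\ \ge\ 2\sqrt{\alpha\alpha'k/D}.$$

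Thus $\beta\ge2\sqrt{\alpha\alpha'}/(\alpha+\alpha')$. Since $1\le\alpha'/\alpha\le\sqrt2$, this is at least $2^{5/4}/(1+\sqrt2)>0.98$, and it tends to one as $k\to\infty$. This proves (b) and the lower bound in (c). The upper bound in (c) follows from (a), because $k=o(\Lambda_0)$. ∎

Proof of Lemma 4: De Moivre's formula for the mean deviation of a binomial gives

$$h(x)=r\Big(1-\frac rx\Big)\Pr[\mathrm{Bin}(x,r/x)=r]=\frac{A(r)A(x-r)}{A(x)},\qquad A(y)=\frac{y^ye^{-y}}{\Gamma(y)}.$$

With $A(0)=0$, the last expression is continuous for real $x\ge r$. Let $\eta=A'/A$. By Binet's formula,

$$\eta(y)=\ln y-\frac{\Gamma'(y)}{\Gamma(y)}=\int_0^\infty e^{-yu}\kappa(u)\,du,\qquad\kappa(u)=\frac1{1-e^{-u}}-\frac1u.$$

The function $\kappa$ increases from $1/2$ to $1$, since $\kappa'(u)=u^{-2}-(2\sinh(u/2))^{-2}>0$. In particular, $\eta$ is positive and decreasing.

Moreover, $-\eta'-\eta^2$ is the Laplace transform of

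$$u\kappa(u)-\int_0^u\kappa(w)\kappa(u-w)\,dw,$$

which is nonnegative. Hence $\eta'+\eta^2$ is nondecreasing. For $y=x-r>0$ we obtain $h'(x)/h(x)=\eta(y)-\eta(x)>0$ and

$$\frac{h''(x)}{h(x)}=\big(\eta(y)-\eta(x)\big)^2+\eta'(y)-\eta'(x)\le(\eta'+\eta^2)(y)-(\eta'+\eta^2)(x)\le0.\qquad∎$$
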